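# The Price of Many Contexts in Stochastic Bandits with Known Reward Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the reward in a contextual bandit is a known function of the context and the chosen arm's state, each pull gives information about every context. Existing bounds leave open whether this makes the contexts free. We show that it does not, and we compute the price. In a content retrieval problem with Zipf-distributed contexts of exponent $s$, the Kullback–Leibler divergence in the Lai–Robbins bound must be replaced by the smaller Rényi divergence of order $s/(1+s)$. A parameter-free policy with a random confidence level attains this bound, while the usual level $\ln t$ does not. We also find the exact constant for polynomially many contexts and for continuous contexts. Finally, the worst-case regret with $M$ contexts and $K$ arms is $\Theta(\min\{T,\sqrt{KT\ln\min\{M,K\}}\})$. For each individual reward function we determine it within a factor $O(\ln\ln K)$, and within a constant factor if the reward is binary.

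## I. Introduction

A network controller often has to choose one of $K$ resources with unknown statistics after seeing some side information. Sakulkar and Krishnamachari [1] studied the case where the reward is a known function $g(y,x)$ of the context $y$ and the observed state $x$ of the chosen arm. Their policy DCB uses each observation to update the estimates for all contexts. In expectation, it pulls an arm that is never optimal $O(\ln T)$ times in $T$ trials, and it misplays the other arms a bounded number of times. They match the logarithmic order by applying the Lai–Robbins bound [5] to one context at a time. Balseiro et al. [2] later showed that the worst-case regret is $\sqrt{KT}$ up to logarithmic factors.

Neither lower bound grows with the number of contexts. One might therefore hope to improve DCB until many contexts cost no more than the hardest single one. We show that this is impossible and find the actual limit.

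The obstacle is that an arm which is poor everywhere will, by chance, look good at some of the many contexts. Until it has been sampled enough, it resembles an arm that really is the best at one of them.

### A. Motivating Examples

*1) Content Retrieval:* The context is a requested file and the arms are servers. A queried server reports the set $x$ of files it currently holds, and $g(y,x)=\mathbb 1\{y\in x\}$. We call this the *content model*. File popularity is commonly modeled by a Zipf law.

*2) Multi-Resource Offloading:* A job needs amounts $y\in[0,1]^r$ of $r$ resources, and a server has amounts $x\in[0,1]^r$ free. The reward is $1$ if $y\le x$ coordinatewise and $0$ otherwise.

*3) Channel Selection:* The main examples in [1] are $\min\{y,x\}$ and $\log_2(1+yx)$, which we take on $[0,1]^2$.

### B. Contributions

We first determine how often a non-optimal arm must be pulled in the content model, including the leading constant. For small gaps, the Lai–Robbins constant is multiplied by the following factors.

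| Context distribution | Optimal factor |
|---|---|
| Fixed finite set | $1$ |
| Zipf with exponent $s\ge1$ | $1+1/s$ |
| Uniform on $T^\alpha$ contexts, $\alpha\le1/2$ | $1+2\sqrt{\alpha(1-\alpha)}$ |
| Uniform on more contexts, or on $[0,1]$ | $2$ |

For large gaps the factor can be arbitrarily large. One policy, RCB, attains every row without knowing the horizon or the context distribution. Its upper bounds hold for every reward function with values in $[0,1]$, and it keeps the bounded regret of DCB on optimal arms.

We then study the worst-case regret. For a binary reward of VC dimension $V$ it is $\Theta(\sqrt{KT\min\{1+V,\ln K\}})$, capped at $T$. Thus contexts raise the worst-case regret in the first two examples. In the third it is $\Theta(\sqrt{KT})$.

### C. Organization

Section II reviews earlier work and Section III sets up the problem. Section IV presents RCB, and Section V gives its upper bounds and the matching lower bounds. Section VI treats the worst case and Section VII concludes. The longer proofs are in the appendices.

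## II. Related Work

Lai and Robbins [5] proved the asymptotic lower bound for standard bandits, which KL-UCB [7] attains for Bernoulli rewards. Exact constants are also known for some contextual problems with a fixed finite context set, such as linear bandits [6]. These too are based on the Kullback–Leibler divergence.

The feedback in [1] is now called complete cross-learning. Balseiro et al. [2] prove regret $O(\sqrt{KT\ln T})$ for stochastic rewards, and $O(\sqrt{KT\ln K})$ for adversarial rewards with a known context distribution. Schneider and Zimmert [3] obtain $\tilde O(\sqrt{KT})$ without that knowledge, and Wen et al. [4] add feedback graphs. For complete cross-learning, the lower bound in these works is $\Omega(\sqrt{KT})$. Our results show that the factor $\sqrt{\ln K}$ is necessary.

Several of our tools are borrowed. RCB is a randomized confidence bound policy in the sense of [9], with sampling probabilities close to those of Honda and Takemura [8]. Its analysis uses the probability-ratio argument of Agrawal and Goyal [10] and the fractional moments of Gallager [11]. The link between Rényi divergence and the two error exponents of a test is classical [12]. Hiding one biased coordinate among many is used by Chen et al. [13] for bandits with grouped feedback, where the learner chooses the coordinate. Our worst-case policy uses the MOSS index of Audibert and Bubeck [14].

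## III. Problem Formulation

There are $K\ge2$ arms and a known measurable reward $g:\mathcal Y\times\mathcal X\to[0,1]$. An instance consists of a context distribution $p$ and one state distribution per arm. At trial $t$ the agent sees $y_t\sim p$, pulls an arm $a_t$ and observes its state. As in the analysis of [1], trials are i.i.d. and states are independent of contexts. We may therefore let the $m$-th pull of arm $j$ reveal $X_{j,m}$, with all these states and all contexts independent. Write

$$\theta_j(y)=\mathbb E\,g(y,X_{j,1}),\qquad \theta^*(y)=\max_j\theta_j(y),\qquad \hat\theta_{j,m}(y)=\frac1m\sum_{i\le m}g(y,X_{j,i}).$$

The regret is $R(T)=\mathbb E\sum_{t\le T}(\theta^*(y_t)-\theta_{a_t}(y_t))$, and $N_j(T)$ is the number of pulls of arm $j$.

An instance is *$\Delta$-regular* if all means lie in $[\Delta,1-\Delta]$ and, at every context, one arm beats all others by at least $\Delta>0$. Let $\mathcal Y_j$ be the set where arm $j$ is optimal. Put $q_j=p(\mathcal Y_j)$, $\mathcal O=\{j:q_j>0\}$ and $q=\min_{j\in\mathcal O}q_j$.

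A policy is *uniformly consistent* if, for every $\Delta$, its largest regret over $\Delta$-regular instances with the given $p$ is at most $T^{o(1)}$. The policy may know $T$ and $p$. Our proofs need uniformity only over the location of a single change to the instance. For a fixed finite context set, that much follows from ordinary consistency.

Let $d$ be the Bernoulli Kullback–Leibler divergence, and let $d^+(z,b)=d(z,b)\mathbb 1\{z<b\}$. For $0<a<b<1$, $s\ge1$ and $\lambda=s/(1+s)$, the Rényi divergence of order $\lambda$ is

$$D_s(a,b)=-(1+s)\ln\!\big(a^\lambda b^{1-\lambda}+(1-a)^\lambda(1-b)^{1-\lambda}\big).$$

Let $z_s\in(a,b)$ have odds $(\frac a{1-a})^\lambda(\frac b{1-b})^{1-\lambda}$. Expanding the logarithms gives

$$s\,d(z,a)+d(z,b)=D_s(a,b)+(1+s)\,d(z,z_s).\tag{1}$$

So $D_s$ is the minimum of the left side over $z$, and $(b-a)^2\le D_s(a,b)<d(a,b)$. The ratio $D_s/d$ tends to $1$ as $s\to\infty$, to $s/(1+s)$ as $b\to a$, and to $0$ as $b\to1$.

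We call $p$ *Zipf with exponent $s$* if $\mathcal Y=\mathbb N$ and $0<p_y=y^{-s+o(1)}$. For discrete $p$ let $A_s=\sum_yp_y^{1/s}$. For any other $p$ let $A_1=1$ and $A_s=\infty$ for $s>1$. A *product instance* of the content model is one in which files are present independently of each other.

## IV. Policies for Many Contexts

### A. Naive Approach

The natural way to sharpen DCB is to use the index

$$I_{j,m}(y,\xi)=\sup\{z\le1:\ m\,d^+(\hat\theta_{j,m}(y),z)\le\xi\}$$

at level $\xi=\ln t$, as KL-UCB does. With many contexts this explores too much.

**Proposition 1.** *Take a product instance with Zipf exponent $s$ and two arms whose means are $b$ and $a$ at every context, where $0<a<b<1$. At level $\ln t$, for every $z\in(a,b)$,*

$$\liminf_{T\to\infty}\frac{\mathbb EN_2(T)}{\ln T}\ge\frac1{\max\{s\,d(z,a),\,d(z,b)\}}.$$

The proof is in Appendix C. By (1), the right side exceeds $1/D_s(a,b)$ at $z=z_s$. For small gaps, the best $z$ gives $(1+1/\sqrt s)^2$ times the Lai–Robbins constant.

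### B. New Policy

The level $\ln t$ demands as much certainty at a rare context as at a frequent one. Our policy, Randomized Confidence Bounds, draws the level at random. A context seen $n$ times then meets levels up to about $\ln n$.

> **Algorithm 1: RCB**
> 1. Pull each arm once.
> 2. At trial $t>K$, observe $y_t$ and draw an independent exponential variable $\xi_t$ of mean $1$.
> 3. Pull the arm maximizing $I_{j,m_j}(y_t,\xi_t)$, where $m_j$ is its current number of pulls. Break ties by a fixed rule.
> 4. Update that arm's estimates for all contexts.

With finitely many contexts, RCB stores the same table as DCB.

## V. Regret Analysis of RCB

### A. Upper Bounds

**Theorem 1 (Non-optimal arms).** *On a $\Delta$-regular instance, for all $j\notin\mathcal O$, $s\ge1$ and $\delta>0$, RCB satisfies*

$$\mathbb EN_j(T)\le(1+\delta)\,\frac{\ln T+s\ln A_s}{\inf_{y\notin\mathcal Y_j}D_s(\theta_j(y),\theta^*(y))}+C(K,\Delta,q,s,\delta).$$

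**Theorem 2 (Optimal arms and uniformity).** *On a $\Delta$-regular instance, the expected number of non-optimal pulls of each arm in $\mathcal O$ is at most $C(K,\Delta,q)$. Moreover $R(T)\le C(K,\Delta)\ln T$ for $T\ge2$, so RCB is uniformly consistent.*

Both theorems are proved in Appendix B. Their constants do not depend on $g$ or on the number of contexts. The proof separates two causes of error.

*a) A poor arm looks good.* Given the arm's samples, the chance of this is a sum over contexts. The mean of that sum can be dominated by unlikely samples, so we bound its moment of order $1/s$. This produces $D_s$.

*b) The best arm looks poor.* We charge these trials to trials in which the best arm looks good. Each of those either samples the best arm or is an error of the first kind.

### B. Asymptotic Lower Bound

**Lemma 1.** *For each $T$, take a $\Delta$-regular instance of the content model with disjoint context sets $Y_1,\dots,Y_G$, each of probability at least $\kappa$, on which $\theta^*=b$. Suppose the state of arm $j$ contains $Y_i$ with probability $a<b$ and is otherwise disjoint from it, independently over $i$ and of the rest of the state. Let $a,b,\Delta$ be fixed, and let $G\ge T^{\alpha-o(1)}$ and $\kappa T\ge T^{\beta-o(1)}$ with $\alpha,\beta>0$. Then every uniformly consistent policy satisfies, for every $z\in(a,b)$,*

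$$\liminf_{T\to\infty}\frac{\mathbb EN_j(T)}{\ln T}\ge\min\Big\{\frac\alpha{d(z,a)},\frac\beta{d(z,b)}\Big\}.$$

*Proof.* Take $c>0$ below the minimum, and $b'\in(b,1)$ with $c\,d(z,b')<\beta$. Put $n=\lfloor c\ln T\rfloor$, $r=\lfloor zn\rfloor$ and $\pi_u=\binom nru^r(1-u)^{n-r}$. By Fact 1 in Appendix A, $\pi_u\ge T^{-c\,d(z,u)-o(1)}$ for $u=a,b'$.

Let $\mathbb P_i$ refer to the instance in which the probability for $Y_i$ is raised from $a$ to $b'$. These instances are regular with a common constant, so their largest regret $\bar R$ is at most $T^{o(1)}$.

Let $E=\{N_j(T)\le n\}$. For large $T$, if $E$ holds and $Y_i$ occurs at least $\kappa T/2$ times, then arm $j$ is passed over on $Y_i$ at least $\kappa T/4$ times. Hence

$$\mathbb P_i(E)\le\frac{4\bar R}{(b'-b)\kappa T}+e^{-\kappa T/8}.\tag{2}$$

The event $E$ depends on arm $j$ only through its first $n$ states. Let $Z$ count the sets $Y_i$ contained in exactly $r$ of these states. For each such $i$, the likelihood ratio of these states under $\mathbb P_i$ against $\mathbb P$ is $\pi_{b'}/\pi_a$. Under $\mathbb P$, $Z$ is binomial with mean $G\pi_a$. Therefore

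$$\frac1G\sum_i\mathbb P_i(E)\ge\frac{\pi_{b'}}{G\pi_a}\,\mathbb E[Z\mathbb 1_E]\ge\frac{\pi_{b'}}2\big(\mathbb P(E)-e^{-G\pi_a/8}\big).\tag{3}$$

Both $G\pi_a$ and $\kappa T\pi_{b'}$ grow at least as a positive power of $T$. So (2) and (3) give $\mathbb P(E)\to0$, and $\mathbb EN_j(T)\ge(1-o(1))c\ln T$. ∎

**Theorem 3 (Zipf contexts).** *Take a regular product instance with Zipf exponent $s\ge1$ whose means are periodic in $y$. For $j\notin\mathcal O$, every uniformly consistent policy satisfies*

$$\liminf_{T\to\infty}\frac{\mathbb EN_j(T)}{\ln T}\ge\frac1{\min_yD_s(\theta_j(y),\theta^*(y))}.$$

*For RCB, the ratio converges to the right side.*

*Proof.* Let $(a,b)$ be a minimizing pair of means. Put $\alpha=d(z_s,a)/D_s(a,b)$ and $\beta=d(z_s,b)/D_s(a,b)$. By (1), $\beta=1-s\alpha$. The contexts $y\le T^\alpha$ with this pair of means number $T^{\alpha-o(1)}$, and each has probability at least $T^{-s\alpha-o(1)}$. Apply Lemma 1 to these singletons with $z=z_s$.

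For RCB, apply Theorem 1 directly if $s=1$. Otherwise apply it with $1\le s'<s$, for which $A_{s'}<\infty$, and let $s'\uparrow s$. In both cases let $\delta\downarrow0$. ∎

*Remark 1.* The means may cycle through the rows of any regular finite reward matrix. The argument in [1] gives the weaker bound with $d$ in place of $D_s$. For a fixed finite context set, RCB attains that bound, by letting $s\to\infty$ in Theorem 1.

*Remark 2.* Suppose each non-optimal arm has the same gap $\Delta_j$ at all contexts. Then Theorems 2 and 3 show that the optimal regret is $\big(\sum_{j\notin\mathcal O}\Delta_j/\min_yD_s(\theta_j(y),\theta^*(y))+o(1)\big)\ln T$. With unequal gaps, RCB makes the optimal number of pulls, but we do not claim that it makes them at the cheapest contexts.

### C. Large and Continuous Context Sets

**Theorem 4.** *In the content model, let arm $1$ have mean $b$ and all other arms mean $a$ at every context, where $0<a<b<1$. Let $p$ be uniform on $\lceil T^\alpha\rceil$ contexts, with $\alpha>0$. In the worst case over state distributions with these means, the smallest regret of a uniformly consistent policy is*

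$$(1+o(1))\,(K-1)(b-a)\,\inf_{s\ge1}\frac{1+(s-1)\alpha}{D_s(a,b)}\,\ln T.$$

*If $p$ is uniform on $[0,1]$ and states are finite unions of intervals, the infimum is replaced by $1/D_1(a,b)$. RCB attains both values.*

*Proof.* With $M$ equally likely contexts, $s\ln A_s=(s-1)\ln M$. So Theorem 1 gives the upper bounds.

For the lower bounds, let $\alpha_s=d(z_s,a)/(d(z_s,a)+d(z_s,b))$. This is continuous in $s$ and tends to $0$ as $s\to\infty$. If $\alpha\le\alpha_1$, choose $s$ with $\alpha_s=\alpha$. Apply Lemma 1 to the product instance with $\beta=1-\alpha$ and $z=z_s$. It gives the coefficient $c=\alpha/d(z_s,a)=(1-\alpha)/d(z_s,b)$, and (1) yields $cD_s=1+(s-1)\alpha$.

In the remaining cases, divide the contexts into $G=\lfloor T^{\alpha_1}\rfloor$ sets of probability at least $1/(2G)$. Lemma 1 with $z=z_1$ gives $1/D_1$. ∎

## VI. Worst-Case Regret

We now drop regularity. Let $R_g^*(K,T)$ be the minimax regret over all instances with reward function $g$. Assume that $g$ depends on $x$. After shifting each $g(y,\cdot)$ and rescaling, we may assume $0\le g\le1$ and $\sup_{y,x,x'}|g(y,x)-g(y,x')|=1$.

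Let $\mathcal F=\{g(y,\cdot):y\in\mathcal Y\}\cup\{0\}$. Let $\mathcal N(\varepsilon)$ be the largest number of members of $\mathcal F$ whose pairwise differences all have standard deviation at least $\varepsilon$ under some finitely supported state distribution. This number may be infinite. Define

$$H(\varepsilon)=\ln\min\{\mathcal N(\varepsilon),K\},\qquad J=\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon.$$

The normalization gives $\mathcal N(\varepsilon)\ge2$ for $\varepsilon<1/2$, so $J>0.4$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for every $g$ and all $T\ge K\ge2$,*

$$c\,\sup_{\varepsilon>0}\min\big\{\varepsilon\sqrt{H(\varepsilon)KT},\ \varepsilon^2T\big\}\ \le\ R_g^*(K,T)\ \le\ CJ\sqrt{KT}.$$

*The lower bound holds even if $p$ is known. The upper bound is attained by DCB with its confidence width replaced by $w(m)=\sqrt{\ln^+(T/(Km))/m}$.*

The proofs are in Appendices D and E. To compare the two sides, put $\varepsilon_0=1/(4\sqrt{\ln K})$ and $S=\sup_{\varepsilon\ge\varepsilon_0}\varepsilon\sqrt{H(\varepsilon)}>0.4$. Then $J\le1/4+S\ln(1/\varepsilon_0)$. For $T\ge16K\ln^2K$ the lower bound is at least $cS\sqrt{KT}$, so the two sides differ by a factor $O(\ln\ln4K)$. In the following cases the bounds determine the regret up to constants.

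**Corollary 1.** *For $T\ge K$, the minimax regret is $\Theta(\min\{T,\sqrt{KTh}\})$, with $h$ as follows.*

1. *If $g$ is binary and the sets $\{x:g(y,x)=1\}$ have VC dimension $V$, then $h=\min\{1+V,\ln K\}$. In multi-resource offloading, $V=r$.*
2. *For the content model with $M\ge2$ files, and for the worst reward function with $M$ contexts, $h=\ln\min\{M,K\}$.*
3. *For the worst reward function that is $L$-Lipschitz in $y\in[0,1]$, with $L\ge1$, $h=\ln\min\{1+L,K\}$. For the two channel selection rewards, $h=1$.*

*Proof.* For part 1, Haussler's bound (Fact 5) gives $\ln\mathcal N(\varepsilon)\le C(1+V)\ln(2/\varepsilon)$, so $J\le C\sqrt h$. Conversely, put the uniform distribution on $k=\lfloor V/2\rfloor$ pairs of points from a shattered set. Let each word of the code in Fact 5 select one point per pair. The resulting indicators have equal means and differ on at least a quarter of the points. Thus $\mathcal N(1/2)\ge\max\{2,e^{k/8}\}$, and we take $\varepsilon=1/2$.

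For part 2, $\mathcal N\le M+1$ always holds, and the content model has $V=\lfloor\log_2M\rfloor$.

For part 3, $\mathcal N(\varepsilon)\le2+L/\varepsilon$. Linear interpolation of the content model on $\lfloor L\rfloor+1$ equally spaced points gives the matching lower bound. Both channel selection rewards are $2$-Lipschitz. ∎

## VII. Conclusion

Joint learning removes most of the cost of contexts, but a definite part remains. In the logarithmic regime, the tail of the context distribution selects a Rényi divergence in place of the Kullback–Leibler divergence, and a random confidence level attains the resulting bound. In the worst case, the cost is the square root of a complexity of the reward function, capped at $\ln K$.

Two questions remain open. One is the exact regret coefficient when an arm's gap varies with the context. The other is the $\ln\ln K$ gap in Theorem 5 for general real-valued rewards.

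## Appendix A: Standard Results

**Fact 1.** Let $\hat\theta_m$ be the average of $m$ i.i.d. variables in $[0,1]$ with mean $\theta$. Then $\mathbb P(\hat\theta_m\ge z)\le e^{-md(z,\theta)}$ for $z\ge\theta$, and likewise for the lower tail. Also $d(z,\theta)\ge2(z-\theta)^2$. A binomial variable with parameters $(m,\theta)$ is below $m\theta/2$ with probability at most $e^{-m\theta/8}$. It equals $r$ with probability at least $e^{-md(r/m,\theta)}/(m+1)$.

**Fact 2** ([15, Lemma 9.3], rescaled). In the same setting, for $T>K$ and $u>0$,

$$\mathbb P\big(\exists m:\hat\theta_m+w(m)\le\theta-u\big)\le4K/(Tu^2).$$

**Fact 3** (Dudley's and McDiarmid's inequalities [17]). Let $B\subset\mathbb R^m$ be finite, contain $0$, and have Euclidean packing numbers $P(u)$. For a uniform sign vector $\zeta$, $\mathbb E\max_{v\in B}|\langle\zeta,v\rangle|\le C\int_0^\infty\sqrt{\ln P(u)}\,du$. If $Q$ is a function of $m$ independent variables, each of which can change it by at most $1$, then $\mathbb Ee^{u(Q-\mathbb EQ)}\le e^{u^2m/8}$.

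**Fact 4** ([16, Theorem 5.1 and its proof]). For $T\ge K\ge2$, every policy has regret at least $\sqrt{KT}/20$ on some Bernoulli bandit.

**Fact 5.** A family of sets of VC dimension $V$ has at most $e(V+1)(2e/\varepsilon^2)^V$ members that are $\varepsilon$-separated in $L^2$ of any distribution [18]. The cube $\{0,1\}^k$ contains at least $e^{k/8}$ words at mutual distance at least $k/4$ (Gilbert–Varshamov).

## Appendix B: Proof of Theorems 1 and 2

Fix $\varepsilon\in(0,\Delta/2]$ and put $\tau(y)=\theta^*(y)-\varepsilon$. The constants $C,c>0$ depend only on $K,\Delta,\varepsilon,s$, and in part d) also on $q$. Given the states and $y$,

$$\mathbb P\big(I_{j,m}(y,\xi_t)\ge\tau(y)\big)=\exp\big(-m\,d^+(\hat\theta_{j,m}(y),\tau(y))\big).\tag{4}$$

*a) False alarms.* A *false alarm* is a trial $t>K$ whose pulled arm is non-optimal and has index at least $\tau(y_t)$. Let $O_{j,m}(T)$ be the event that some $t\le T$ has $y_t\notin\mathcal Y_j$ and $I_{j,m}(y_t,\xi_t)\ge\tau(y_t)$. Arm $j$ is pulled at most once at each count $m$. So its false alarms up to $T$ number at most

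$$F_j(T)=\sum_{m\ge1}\mathbb 1\{O_{j,m}(T)\}.$$

This variable does not depend on the states of the other arms. It is zero if $\mathcal Y_j=\mathcal Y$, so assume otherwise.

Let $D=\inf_{y\notin\mathcal Y_j}D_s(\theta_j(y),\tau(y))\ge\Delta^2/4$. Fix $y\notin\mathcal Y_j$ and put $U_y=(m/s)\,d^+(\hat\theta_{j,m}(y),\tau(y))$. For $0\le v\le mD/s$, some $z\in[\theta_j(y),\tau(y)]$ satisfies $(m/s)\,d(z,\tau(y))=v$. Fact 1 and (1) give

$$\mathbb P(U_y\le v)\le e^{-md(z,\theta_j(y))}\le e^{v-mD/s}.$$

Therefore

$$\mathbb Ee^{-U_y}=\int_0^\infty e^{-v}\,\mathbb P(U_y\le v)\,dv\le(1+mD/s)e^{-mD/s}\le\varepsilon^{-1}e^{-(1-\varepsilon)mD/s}.$$

Let $\rho=\int_{y\notin\mathcal Y_j}e^{-sU_y}\,dp(y)$. By (4), the probability of $O_{j,m}(T)$ given the states is at most $\min\{1,T\rho\}\le(T\rho)^{1/s}$. For discrete $p$ we have $\rho^{1/s}\le\sum_{y\notin\mathcal Y_j}p_y^{1/s}e^{-U_y}$. For $s=1$ we integrate directly. In both cases

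$$\mathbb P(O_{j,m}(T))\le\varepsilon^{-1}T^{1/s}A_s\,e^{-(1-\varepsilon)mD/s}.\tag{5}$$

Summing the minimum of (5) and $1$ over $m$ gives

$$\mathbb EF_j(T)\le\frac{\ln T+s\ln A_s}{(1-\varepsilon)D}+C.\tag{6}$$

Taking $s=1$ and summing square roots gives $\|F_j(T)\|_2\le C\ln T$ for $T\ge2$.

*b) Underestimates.* For $k\in\mathcal O$ and $y\in\mathcal Y_k$, put $V_y=m\,d^+(\hat\theta_{k,m}(y),\tau(y))$. Then $V_y\le m\Lambda$, where $\Lambda=\ln(1/\Delta)>1$.

The difference $d(z,\theta^*)-d(z,\tau)$ decreases in $z$. For $z\le\tau$ it is therefore at least $d(\tau,\theta^*)\ge2\varepsilon^2$. Fact 1 then gives $\mathbb P(V_y>v)\le e^{-v-2m\varepsilon^2}$ for $v\ge0$. With $\gamma=1+\varepsilon^2/\Lambda\le2$,

$$\mathbb E(e^{V_y}-1)^\gamma\le\mathbb Ee^{\gamma V_y}-1=\int_0^{m\Lambda}\gamma e^{\gamma v}\,\mathbb P(V_y>v)\,dv\le2m\Lambda e^{-m\varepsilon^2}.$$

Let $\phi_{k,m}$ be the average of $e^{-V_y}$ under $p(\cdot\mid\mathcal Y_k)$, and let $\psi_{k,m}=1/\phi_{k,m}-1$. By Jensen's inequality, $\psi_{k,m}$ is at most the average of $e^{V_y}-1$. Hence $\mathbb E\psi_{k,m}^\gamma\le2m\Lambda e^{-m\varepsilon^2}$. The variable $\Psi_k(n)=\sum_{m\ge n}\psi_{k,m}$ depends only on the states of arm $k$, and

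$$\|\Psi_k(n)\|_\gamma\le Ce^{-cn}.\tag{7}$$

*c) Low trials.* A trial $t>K$ with $y_t\in\mathcal Y_k$ is *$k$-high* if arm $k$ has index at least $\tau(y_t)$, and *$k$-low* otherwise. Let $L_k(T)$ count the $k$-low trials. After initialization, every non-optimal pull is almost surely a false alarm or a low trial.

Condition on all states and on the earlier contexts and levels. Let $m_k(t)$ be the count of arm $k$ before trial $t$. By (4), trial $t$ is $k$-low with $\psi_{k,m_k(t)}$ times the probability that it is $k$-high. Hence

$$\mathbb EL_k(T)=\mathbb E\sum_{t\le T,\ t\text{ is }k\text{-high}}\psi_{k,m_k(t)}.\tag{8}$$

The $k$-high trials that pull arm $k$ have distinct counts, so they contribute at most $\Psi_k(1)$. The others are false alarms of other arms, and number at most $F_{-k}(T)=\sum_{j\ne k}F_j(T)$. By independence,

$$\mathbb EL_k(T)\le\mathbb E\Psi_k(1)\,\big(1+\mathbb EF_{-k}(T)\big)\le C\ln T.$$

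So the total number $W(T)$ of non-optimal pulls satisfies $\mathbb EW(T)\le C\ln T$. With $s=1$ and $\varepsilon=\Delta/2$, this proves the second claim of Theorem 2.

*d) Bounded terms.* Let $n_i=q2^i/4$. Let $B_i$ be the event that some arm $k\in\mathcal O$ has fewer than $n_i$ pulls after $2^i$ trials. On $B_i$, either that $\mathcal Y_k$ occurred fewer than $2n_i$ times or $W(2^i)\ge n_i$. Fact 1 and Markov's inequality give $\mathbb P(B_i)\le C(i+1)2^{-i}$.

For $2^i<t\le2^{i+1}$ we have $\psi_{k,m_k(t)}\le\Psi_k(n_i)+\Psi_k(1)\mathbb 1_{B_i}$. Applying independence and Hölder's inequality in (8),

$$\mathbb EL_k(\infty)\le\mathbb E\Psi_k(1)+\sum_{i\ge0}\|F_{-k}(2^{i+1})\|_\gamma\Big(\mathbb E\Psi_k(n_i)+\|\Psi_k(1)\|_\gamma\,\mathbb P(B_i)^{1-1/\gamma}\Big).$$

This is at most $C$, by (7) and the bounds on $F_j$ and $\mathbb P(B_i)$.

In the same range of trials, the false alarms of an arm $j\in\mathcal O$ number at most

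$$\sum_{m\ge n_i}\mathbb 1\{O_{j,m}(2^{i+1})\}+F_j(2^{i+1})\mathbb 1_{B_i}.$$

By (5) with $s=1$ and the Cauchy–Schwarz inequality, the expectation is at most $C2^ie^{-cn_i}+C(i+1)\mathbb P(B_i)^{1/2}$. This is summable in $i$, which completes Theorem 2.

Finally, for $j\notin\mathcal O$ we have $N_j(T)\le1+F_j(T)+\sum_kL_k(\infty)$ almost surely. The function $D_s$ is uniformly continuous on compact subsets of $(0,1)^2$, and $D\ge\Delta^2/4$. So (6) gives Theorem 1 once $\varepsilon$ is small enough in terms of $\Delta,s,\delta$. ∎

## Appendix C: Proof of Proposition 1

Take $c>0$ below the claimed bound and put $n=\lfloor c\ln T\rfloor$. Choose $\alpha$ with $c\,d(z,a)<\alpha<1/s$, and $b'\in(b,1)$ with $c\,d(z,b')<1$. By union bounds, the following events hold together with probability tending to one.

1. For every $m\le n$, some $y\le T^\alpha$ has $\hat\theta_{2,m}(y)\ge z$. Indeed, by Fact 1 each context does so independently with probability at least $T^{-c\,d(z,a)-o(1)}$.
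2. Every $y\le T^\alpha$ appears in every window of $\lfloor T/(4n)\rfloor$ trials. Indeed, its expected number of appearances is at least $T^{1-s\alpha-o(1)}$.
3. $I_{1,m}(y,\ln T)<b'$ for all $y\le T^\alpha$ and $T/4\le m\le T$, by Fact 1.

Suppose these hold and $N_2(T)\le n$. For large $T$, the second half of the trials contains such a window with no pull of arm $2$. Let $m$ be the count of arm $2$ there. The context supplied by event 1 appears in the window. Since $m\,d(z,b')\le\ln(T/2)$, arm $2$ then has index at least $b'$. By event 3 it is pulled, a contradiction. ∎

## Appendix D: Proof of Theorem 5: Lower Bound

Put $n=\lceil8T/K\rceil\le9T/K$.

**Lemma 2.** *Let $m\le K/72$. Take contexts $y_1,\dots,y_m$ and state distributions $\nu_1,\dots,\nu_{2m}$. Suppose that, for each $i\le m$, the mean reward of $\nu_i$ at $y_i$ exceeds that of every other $\nu_k$ by at least $\delta$. Suppose also that the mixtures $\frac1m\sum_{i\le m}\nu_i^{\otimes n}$ and $\frac1m\sum_{i>m}\nu_i^{\otimes n}$ are within total variation distance $1/8$. Then $R_g^*(K,T)\ge\delta T/4$.*

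*Proof.* Let $p$ be uniform on the $y_i$. Independently, give each arm the distribution $\nu_i$ with probability $1/K$ for each $i\le m$, and call such an arm *real*. Otherwise give it a uniformly chosen $\nu_i$ with $i>m$.

A *hit* is a trial with context $y_i$ that pulls an arm with distribution $\nu_i$. Such an arm exists with probability at least $1-1/e$. So the average regret is at least $\delta\big((1-1/e)T-\mathbb E[\text{hits}]\big)$.

Hits among the first $n$ pulls of real arms number at most $mn\le T/8$ in expectation.

For the other hits, let $E_j=\{N_j(T)\ge n\}$. This event depends on arm $j$ only through its first $n$ states, so $\mathbb P(E_j\mid j\text{ real})\le\mathbb P(E_j)+1/8$. Also $\sum_j\mathbb P(E_j)\le T/n\le K/8$. Hence the expected number of real arms that ever reach $n$ pulls is at most $(m/K)(K/8+K/8)=m/4$.

Each new context is uniform and independent of the past and of the arms' distributions. So each trial is a hit on an arm that already has $n$ pulls with probability at most $1/4$. Since $1-1/e-1/8-1/4>1/4$, the lemma follows. ∎

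Now fix $\varepsilon$ and write $H=H(\varepsilon)$. Some context has two states whose rewards differ by at least $1/2$, so Fact 4 gives $R_g^*\ge\sqrt{KT}/40$. This suffices if $\varepsilon^2H<40$. Assume from now on that $\varepsilon^2H\ge40$.

Choose a distribution $\nu$ and $e^H$ members of $\mathcal F$ as in the definition of $\mathcal N(\varepsilon)$. Center these functions and view them in $L^2(\nu)$. They are $\varepsilon$-separated, bounded by $1$ in absolute value, and of norm at most $1/2$.

*a) Finding a local packing.* Let $P_k$ be the largest size of a $2^k\varepsilon$-separated subset. The terms $\ln(P_k/P_{k+1})$, $k\ge0$, sum to $H$. So for some $k$ the term is at least $h=2^{-k-1}H$. Put $\sigma=2^k\varepsilon$. Then $\sigma\le1$, because $P_k\ge2$, and

$$\sigma^2h\ge\varepsilon^2H/2\ge20.$$

A largest $2\sigma$-separated subset is a $2\sigma$-cover. Hence some ball of radius $2\sigma$, centered at one of the functions $v_0$, contains at least $e^h$ functions that are $\sigma$-separated.

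Divide $[0,1/4]$ into at most $1/\sigma^2$ intervals of length at most $\sigma^2/2$. At least $\sigma^2e^h\ge20e^h/h$ of these functions have squared norms in a single interval.

Put $m=\lceil e^{h/2}\rceil$. Since $20\le h\le\ln K$, we have $1024\le m\le K/72$ and $2m+1\le20e^h/h$. Discarding the added zero function if necessary, we obtain $v_1,\dots,v_{2m}$, belonging to contexts $y_1,\dots,y_{2m}$. For $i\ne l$,

$$\langle v_i-v_l,v_i\rangle=\tfrac12\big(\|v_i-v_l\|^2+\|v_i\|^2-\|v_l\|^2\big)\ge\sigma^2/4.\tag{9}$$

*b) Defining the arms.* Put

$$\eta=\min\Big\{\frac12,\ \frac1\sigma\sqrt{\frac{\ln m}{8n}}\Big\},\qquad d\nu_i=\big(1+\eta(v_i-v_0)\big)\,d\nu.$$

These are probability distributions. By (9), $\nu_i$ beats every other $\nu_l$ at $y_i$ by at least $\delta=\eta\sigma^2/4$.

*c) Choosing the real half.* The density $f_i$ of $\nu_i^{\otimes n}$ with respect to $\nu^{\otimes n}$ satisfies $\|f_i\|_2^2\le(1+4\eta^2\sigma^2)^n\le\sqrt m$. Since the densities are nonnegative, independent uniform signs $\zeta_i$ give

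$$\mathbb E\Big\|\frac1m\sum_{i\le m}\zeta_i(f_i-f_{m+i})\Big\|_2^2\le\frac2{\sqrt m}\le\frac1{16}.$$

Fix signs that achieve this bound, and swap the labels $i$ and $m+i$ whenever $\zeta_i=-1$. The two mixtures in Lemma 2 are then within total variation distance $1/8$.

Using $\sigma\ge\varepsilon$, $\sigma^2\ln m\ge\varepsilon^2H/4$ and $n\le9T/K$, Lemma 2 gives

$$R_g^*(K,T)\ge\min\big\{\varepsilon^2T/32,\ \varepsilon\sqrt{HKT}/272\big\}.\qquad∎$$

## Appendix E: Proof of Theorem 5: Upper Bound

Here $C$ denotes absolute constants. Assume $T>K$, since $T=K$ is trivial. Condition on the context sequence, and put $n=T/K$ and $u=J/\sqrt n$. The policy pulls each arm once and then maximizes $\hat\theta_{j,m_j}(y_t)+w(m_j)$.

*a) Decomposition.* Choose an optimal arm $k$ at $y_t$, and let $Z_t=\sup_m\big(\theta^*(y_t)-\hat\theta_{k,m}(y_t)-w(m)\big)$. Integrating Fact 2 gives $\sum_t\mathbb E(Z_t-u)^+\le4K/u$. For $\ell=1,2,4,\dots$, let

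$$W_{j,\ell}(y)=w(\ell)+\max_{\ell\le m<2\ell}|\hat\theta_{j,m}(y)-\theta_j(y)|.$$

If trial $t$ pulls arm $j$ at a count in $[\ell,2\ell)$, its regret is at most $2u+(Z_t-u)^++(W_{j,\ell}(y_t)-u)^+$. At most $\ell$ trials do so. Let $S_{j,\ell}$ be the sum of the $\ell$ largest values of $(W_{j,\ell}(y_t)-u)^+$ over $t\le T$. Then

$$R(T)\le K+2uT+4K/u+\sum_j\sum_{\ell\le T}\mathbb ES_{j,\ell}.\tag{10}$$

*b) Sampling the contexts.* Draw $\lceil T/\ell\rceil$ independent uniform trial indices, and let $Y$ be the set of their contexts. If $N$ trials have value above $z$, the sample includes one of them with probability at least $1-e^{-N/\ell}\ge\min\{N,\ell\}/(2\ell)$. Integrating over $z\ge0$ gives

$$S_{j,\ell}\le2\ell\;\mathbb E_Y\max_{y\in Y}(W_{j,\ell}(y)-u)^+.\tag{11}$$

Fix $Y$ and split it into $\lceil n/\ell\rceil$ groups of at most $K$ contexts.

*c) One group.* Let $Q_m=\max_ym|\hat\theta_{j,m}(y)-\theta_j(y)|$, with the maximum over one group. Let $X_i,X_i'$ be independent states of arm $j$. By symmetrization,

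$$\mathbb EQ_m\le\mathbb E\max_y\Big|\sum_{i\le m}\zeta_i\big(g(y,X_i)-g(y,X_i')\big)\Big|.$$

Let $\hat\nu$ be the empirical distribution of these $2m$ states. Every function $f$ satisfies $\sum_i(f(X_i)-f(X_i'))^2\le4m\operatorname{Var}_{\hat\nu}f$. So the vectors above, together with $0$, have packing number at most $\min\{\mathcal N(\varepsilon),K+1\}$ at radius $2\varepsilon\sqrt m$. Fact 3 gives $\mathbb EQ_m\le CJ\sqrt m$.

The sequence $Q_m$ is a submartingale, and each state changes it by at most $1$. Doob's inequality and Fact 3 give

$$\mathbb P\Big(\max_{m\le2\ell}Q_m>(CJ+z)\sqrt\ell\Big)\le e^{-z^2}.$$

*d) Summation.* Let $U=\sqrt\ell\,\max_{y\in Y}W_{j,\ell}(y)$. A union bound over the groups, together with $J>0.4$, gives $\|U\|_3\le C\big(J+\sqrt{\ln^+(n/\ell)}\big)$. For $x\ge0$ we have $(x-u)^+\le\min\{x,x^3/u^2\}$. So (11) yields

$$\mathbb ES_{j,\ell}\le\begin{cases}C\sqrt\ell\,\big(J+\sqrt{\ln(n/\ell)}\big),&\ell\le n,\\[2pt] CJ^3/(u^2\sqrt\ell),&\ell>n.\end{cases}$$

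Each case sums over dyadic $\ell$ to at most $CJ\sqrt n$. Substituting into (10) gives $R(T)\le CJ\sqrt{KT}$. ∎
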